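# Splitting hairs: a theory of learning curves for minimum norm ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks can fit their training data in many ways, and weight decay selects the fit of smallest norm. How quickly the test error of this fit decreases with sample size has remained open even for a basic benchmark of feature learning: noiseless Gaussian data labeled by a two-layer ReLU teacher. We determine this learning curve, up to logarithmic factors, for well-conditioned teachers with $k=O(d)$ neurons of both signs in dimension $d$. For sample sizes $n$ between $kd$ and $k^{3/2}d$, the mean absolute error is of order $k(d/n)^2$. The mean squared error is at least of order $k(d/n)^3$, and has exactly this order once $n\ge k^{4/3}d$. These power laws arise although neither the data nor the teacher has a power law spectrum. They come from neuron splitting: the student lowers its norm by replacing teacher neurons with clouds of angular radius $d/n$. We prove matching bounds on both this radius and the norm saved.

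## 1 Introduction

The test error of a neural network often falls as a power of the number of training samples. For kernel methods, such exponents can be traced to the spectrum of a fixed feature map. A network that learns its features has no fixed spectrum, and rigorous exponents are scarce.

A natural test case is an infinitely wide two-layer ReLU network that interpolates a narrow teacher with the smallest possible weights. This is the limit of vanishing weight decay, and it is a convex problem resembling compressed sensing. The resemblance suggests that the error should vanish once the sample size exceeds the $kd$ parameters of the teacher by a logarithmic factor.

We show that the error instead follows a power law over a polynomially wide range of sample sizes, and we compute its exponent. The proof also identifies what the student does differently from the teacher, and how much norm it saves by doing so.

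### Related Work

**Capacity bounds.** Norm-based bounds for two-layer networks do not depend on width (Neyshabur et al., 2015; Bach, 2017; Liu et al., 2024). In our setting the relevant Rademacher complexity is of order $k\sqrt{d/n}$. Even the fast rates available for interpolation (Srebro et al., 2010) therefore give a squared error bound no better than $k^2d/n$. Our upper bound is smaller by a factor of at least $k^2$, up to logarithms.

**Recovery of planted networks.** The closest result is due to Akiyama and Suzuki (2021). They recover an orthogonal teacher with positive output weights from an unspecified polynomial number of samples. Wang et al. (2022) find sample thresholds for a single planted neuron and give isometry conditions for several. De Dios and Bruna (2020) and Del Grande et al. (2026) study the sparsity of minimizers. These works do not quantify the error at sample sizes where recovery fails.

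**Learning curves with feature learning.** Petrini et al. (2022) predict exponents for minimum norm interpolation of random fields on a sphere of fixed dimension, using an ansatz supported by experiments. Erba et al. (2025) obtain sharp asymptotics for weight decay with quadratic activations. Nguyen and Barbier (2026) study Bayes-optimal scaling laws for teachers of extensive width. We know of no earlier matching bounds on the nonzero test error of the minimum norm ReLU student of a multi-neuron teacher.

**Proof techniques.** Separating the residual into a first-order part and a remainder near each kink follows Zhou et al. (2021), whose population analysis already shows the cubic cost of splitting a neuron. Zhou and Ge (2024) use population dual certificates. Our construction begins with kernel interpolation as in Candès and Fernandez-Granda (2014). It uses the golfing scheme of Gross (2011), which Poon et al. (2023) applied to continuous dictionaries.

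### Our contributions

- We prove matching upper and lower bounds on the mean absolute test error of every minimum norm interpolant for $kd\ll n\ll k^{3/2}d$.
- We prove a cubic lower bound on the mean squared error in the same range, and match it for $n\ge k^{4/3}d$.
- We determine how far the student's neurons lie from the teacher's, and how much norm this saves.
- We construct a dual certificate that remains accurate down to angular scale $d/n$, far below the scale at which the training data make the ReLU look smooth.

## 2 General setting

A network is a finite signed measure $\mu$ on the unit sphere of $\mathbb R^d$, with total variation norm $\|\mu\|$. It computes

$$f_\mu(x)=\int\sigma(w\cdot x)\,d\mu(w),\qquad \sigma(t)=\max(t,0).$$

The teacher is $\mu^*=\sum_{j=1}^k a_j\delta_{w_j}$, with signs $s_j=\operatorname{sgn}a_j$ and function $f^*=f_{\mu^*}$. Given independent inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, the student is any

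$$\hat\mu\in\arg\min\{\|\mu\| : f_\mu(x_i)=f^*(x_i)\text{ for all }i\}.\tag{1}$$

A minimizer exists by compactness. By homogeneity and Carathéodory's theorem, (1) is solved by any network of width at least $n+1$ that interpolates with the smallest sum of squared weights. For a fresh Gaussian input $x$, we measure performance by

$$\mathcal R_1=\mathbb E_x|f_{\hat\mu}(x)-f^*(x)|,\qquad \mathcal R_2=\mathbb E_x(f_{\hat\mu}(x)-f^*(x))^2 .$$

To compare features, assign each unit vector $w$ to the first index $j$ maximizing $|w\cdot w_j|$, and let $V_j$ be the resulting cell. For $w\in V_j$, choose $\bar w=\pm w$ so that $\bar w\cdot w_j\ge0$. The distance from $w$ to the teacher is

$$\epsilon=\epsilon(w)=\|\bar w-w_j\|\le\sqrt2 .$$

The directions $\pm w$ are identified because their neurons differ by a linear function.

## 3 Narrow teachers: a solvable learning curve

Fix $\kappa\ge2$, and write

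$$L=\log d,\qquad \tau=d/n .$$

**Assumption 3.1.** The teacher satisfies $\sum_jw_jw_j^\top\preceq\kappa I$ and $|w_j\cdot w_l|\le1-1/\kappa$ for $j\ne l$. Its output weights satisfy $1/\kappa\le|a_j|\le\kappa$, and at least $k/\kappa$ of them have each sign.

The assumption implies $k\le\kappa d$. Its geometric conditions hold for orthonormal directions, and with high probability for $O(d)$ independent uniform directions.

We write $X\lesssim Y$ when $X\le L^CY$ for a constant $C=C(\kappa)$, and $X\approx Y$ when also $Y\lesssim X$. Let $K=K(\kappa)$ be a sufficiently large constant. No hidden exponent depends on $K$.

**Assumption 3.2.** The sample size satisfies $kd\,L^K\le n\le k^{3/2}d\,L^{-K}$.

Theorems 3.3–3.6 hold under these two assumptions, simultaneously for all minimizers of (1), with probability tending to one as $d\to\infty$.

### 3.1 Students find a cheaper fit than the teacher

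The teacher is feasible in (1), so the saving $\mathcal D=\|\mu^*\|-\|\hat\mu\|$ is nonnegative. Our first result gives its size.

**Theorem 3.3.** $\mathcal D\approx k^{5/2}(d/n)^3$.

The proof is in Appendix D.2, and the intuition is as follows. Only about $d$ samples lie within distance $\tau$ of the kink $w_j^\perp$. A neuron can therefore split into two copies, at an angle of nearly $\tau$, without changing its output on those samples. The remaining freedom in the direction of the split lets it change predictions on selected samples farther away. Every sample lies near kinks of both signs, so these changes can compensate for shrinking all the output weights.

### 3.2 Teacher neurons split into clouds

Splitting at this scale is a feature of every minimizer.

**Theorem 3.4.** There is a radius $\rho\approx d/n$ such that

$$|\hat\mu|\{\epsilon>\rho\}\lesssim k\cdot\frac{kd}{n},\qquad \int_{\epsilon\le\rho}\epsilon^2\,d|\hat\mu|\approx k\Big(\frac dn\Big)^2 .$$

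Moreover,

$$\frac1k\sum_{j=1}^k\Big\|\int_{V_j}\bar w\,d\hat\mu-a_jw_j\Big\|\lesssim\sqrt k\Big(\frac dn\Big)^2 .$$

See Appendix D.3 for the proof. Almost all of the student's mass lies in clouds around the teacher directions, with root mean square radius of order $d/n$. The centers of the clouds are much more accurate than this radius. The student has thus spread the teacher's neurons out while barely moving them.

### 3.3 Test error follows a power law

Our main result converts this geometry into a learning curve.

**Theorem 3.5.** $\mathcal R_1\approx k\,(d/n)^2$.

**Theorem 3.6.** $k(d/n)^3\lesssim\mathcal R_2\lesssim k(d/n)^3+k^5(d/n)^6$. In particular, $\mathcal R_2\approx k(d/n)^3$ when $n\ge k^{4/3}d$.

The proofs are in Appendices D.3 and D.4. Both exponents have a simple reading. A cloud of radius $\tau$ rounds off a kink, causing an error of order $\tau$ on a slab of probability $\tau$. Summing over $k$ slabs gives $k\tau^2$ for the absolute error and $k\tau^3$ for the squared error.

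The upper bounds hold for every interpolant whose norm is at most the teacher's. The lower bounds use optimality, through Theorem 3.3.

For completeness, Appendix D.5 shows that the upper limit in Assumption 3.2 cannot be raised by more than a logarithmic factor.

**Proposition 3.7.** Under Assumption 3.1, if $n\ge k^{3/2}d\,L^K$, then $\mathcal R_1=0$ with probability tending to one.

## 4 Conclusion

A finite ReLU teacher with isotropic, noiseless data is enough to produce a power law learning curve. Its exponent is set by how finely the samples resolve the kinks of the activation.

The mean absolute error is determined throughout the range of Assumption 3.2. For the mean squared error, our bounds do not match when $n<k^{4/3}d$, and closing this gap remains open. We have not optimized logarithmic factors. The results concern global minimizers and make no claim about the time a gradient method needs to reach them.

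## Impact Statement

This is a theoretical study of generalization. It may help in interpreting measured scaling exponents, since it shows that they need not reflect spectral structure in the data.

## A Preliminaries

Throughout the appendices, Assumption 3.1 holds, $d$ is large, and $kdL^K\le n\le d^3$. Hence $k\tau\le L^{-K}$ and $\tau\ge d^{-2}$. Constants $c,C>0$ depend only on $\kappa$. A quantity is *negligible* if it is $O(d^{-B})$ for every fixed $B$.

For functions, $\|\cdot\|_q$ is the $q$-th moment norm under the standard Gaussian measure. Set $[\lambda]=e\|\lambda\|_q$ with $q=L^2$. The Markov and Hölder inequalities give

$$\mathbb P(|\lambda|>[\lambda])\le e^{-L^2},\qquad \big\|\lambda\mathbf 1\{|\lambda|>[\lambda]\}\big\|_2\le e^{-L^2/4}[\lambda].\tag{2}$$

### A.1 Standard tools

Besides Hoeffding's inequality, Gaussian concentration and the Gaussian Poincaré inequality, we use the following facts (see Ledoux and Talagrand, 1991; Boucheron et al., 2013).

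- **Hypercontractivity.** A polynomial of degree $p$ satisfies $\|\lambda\|_q\le q^{p/2}\|\lambda\|_2$ for $q\ge2$.
- **Bernstein.** Suppose $\mathbb E|Y|^q\le q!\,VB^{q-2}/2$ for all integers $q\ge2$. The mean of $m$ independent copies deviates from $\mathbb EY$ by more than $\sqrt{2Vs/m}+Bs/m$ with probability at most $2e^{-s}$.
- **Gaussian matrices.** The singular values of an $m\times m'$ standard Gaussian matrix, $m\le m'$, lie within $\sqrt m+s$ of $\sqrt{m'}$, except with probability $2e^{-s^2/2}$.
- **Symmetrization and contraction.** Let $\hat{\mathbb E}$ denote the sample mean and $\xi_i$ independent uniform signs. For a class of functions $f$, $\mathbb E\sup_f\big|\hat{\mathbb E}|f|-\mathbb E|f|\big|\le4\,\mathbb E\sup_f|\hat{\mathbb E}\,\xi f|$.

The Gram matrix $G=(w_j\cdot w_l)$ satisfies $G\preceq\kappa I$. The Gaussian Hölder inequality of Chen et al. (2015, Theorem 1) therefore gives, for nonnegative functions $\phi_j$ and $g\sim\mathcal N(0,1)$,

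$$\mathbb E\prod_j\phi_j(w_j\cdot x)\le\prod_j\big(\mathbb E\,\phi_j(g)^\kappa\big)^{1/\kappa}.\tag{3}$$

Let $N_t(x)=\#\{j:|w_j\cdot x|\le t\}$. By (3), $\mathbb Ee^{N_t}\le e^{Ckt}$. Thus

$$\mathbb P(N_t>L^2)\text{ is negligible whenever }kt\le L.\tag{4}$$

For $l\ne j$, the conditional variance of $w_l\cdot x$ given $w_j\cdot x$ is at least $1/\kappa$, so

$$\mathbb P(|w_l\cdot x|\le t\mid w_j\cdot x)\le Ct.\tag{5}$$

### A.2 Tangents and remainders

Define $\Phi_0(x)=x$ and $\Phi_j(x)=\operatorname{sgn}(w_j\cdot x)\,x$. For $v=(v_0,\dots,v_k)\in(\mathbb R^d)^{k+1}$, let $T_v=\sum_jv_j\cdot\Phi_j$. Write $|v|_p$ for the $\ell_p$ norm of $(\|v_j\|)_j$.

Whenever a unit vector $w$ is under discussion, $j$ denotes its cell and $u=\bar w-w_j$. Define

$$r_w(x)=|w\cdot x|-\bar w\cdot\Phi_j(x)=2\big(-\operatorname{sgn}(w_j\cdot x)\,u\cdot x-|w_j\cdot x|\big)_+ .$$

In particular,

$$0\le r_w(x)\le2|u\cdot x|\,\mathbf 1\{|u\cdot x|\ge|w_j\cdot x|\}.\tag{6}$$

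Since $2\sigma(t)=t+|t|$, every network satisfies

$$h:=2(f_\mu-f^*)=T_v+\int r_w\,d\mu,\tag{7}$$

where $v_0=\int w\,d(\mu-\mu^*)$ and $v_j=\int_{V_j}\bar w\,d\mu-a_jw_j$.

**Lemma A.1.** For integers $q\ge1$, $\mathbb E\,r_w^q\le C^qq^{q/2}\epsilon^{q+1}$. The quantity $\beta_t(w)=\mathbb E[r_w\mathbf 1\{|w_j\cdot x|\le t\}]$ satisfies

$$c\,\epsilon\min(\epsilon,t)\le\beta_t(w)\le C\epsilon\min(\epsilon,t).$$

*Proof.* Let $\alpha\le\pi/2$ be the angle between $\bar w$ and $w_j$, so that $\epsilon/\sqrt2\le\sin\alpha\le\epsilon$. In their plane, $r_w$ vanishes outside a double wedge of probability $\alpha/\pi\le\epsilon/2$. Inside the wedge it is at most $2\epsilon$ times the planar radius, which is independent of the planar angle. This proves the moment bound.

Given $w_j\cdot x=g$, the mean of $r_w$ is $2\,\mathbb E_z(z\sin\alpha-|g|\cos\alpha)_+$ for a standard normal $z$. This is always at most $C\epsilon$, and is at least $c\epsilon$ when $|g|\le\epsilon$. Together with $\mathbb Er_w\le C\epsilon^2$, this proves the second claim. ∎

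**Lemma A.2.** Let $(x_i,\xi_i)_{i\le m}$ be i.i.d. pairs with $x_i$ standard Gaussian and $|\xi_i|\le M$. Suppose $dL\le m\le d^3$, and put $\zeta=dL/m$. Except with negligible probability, for all $j$ and $w$,

$$\|(\hat{\mathbb E}-\mathbb E)\,\xi\Phi_j\|\le CM\sqrt\zeta,\qquad |(\hat{\mathbb E}-\mathbb E)\,\xi r_w|\le CM\sqrt\zeta\,\max(\epsilon,\zeta)^{3/2}.$$

*Proof.* For fixed $w$, Lemma A.1 allows Bernstein's inequality with $V=CM^2\epsilon^3$ and $B=CM\epsilon$. Taking $s=CdL$ gives the deviation $CM(\epsilon^{3/2}\sqrt\zeta+\epsilon\zeta)$.

Take a union bound over a $d^{-10}$-net of the vectors $\bar w$ in each cell. Within a cell, $r_w(x)$ is $2\|x\|$-Lipschitz in $\bar w$. Also, $\max_i\|x_i\|\le2\sqrt d$ except with negligible probability. The discretization error is therefore at most $Md^{-9}\le M\zeta^2$.

The same argument applies to $e\cdot\Phi_j$ for unit vectors $e$, with $V=CM^2$ and $B=CM$. ∎

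## B Population test functions

For a signed measure $\nu$ on input space, define

$$\mathcal A_j\nu=\int\Phi_j\,d\nu,\qquad R_\nu(w)=\int r_w\,d\nu,\qquad \eta_\nu(w)=1-\frac{\epsilon^2}2+s_jR_\nu(w).$$

Write $\mathcal A\nu=(\mathcal A_j\nu)_{j=0}^k$. We identify a function $\lambda$ with the measure having density $\lambda$ against the Gaussian. Let $z^*=(0,s_1w_1,\dots,s_kw_k)$. If $\mathcal A\lambda=z^*$, then $\eta_\lambda(w)=s_j\mathbb E[\lambda\,|w\cdot x|]$.

Put $\theta^2=1-1/(2\kappa)$ and

$$U_j=\{w:\|w\|\le1,\ |w\cdot w_l|\le\theta\text{ for all }l\ne j\}.$$

This convex set contains a spherical neighborhood of $w_j$. It also contains $\bar w$ for every $w\in V_j$, because

$$2(w\cdot w_l)^2\le(w\cdot w_l)^2+(w\cdot w_j)^2\le2-1/\kappa .$$

The $C^2$ norm of a function on $U_j$ means the largest norm of its value, gradient or Hessian there.

**Lemma B.1.** Suppose $\|\lambda\|_2<\infty$ and $\mathbb E[\lambda|w\cdot x|]=F(w)$ for unit $w\in U_j$, where $F$ has $C^2$ norm at most $N$. Then

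$$\|\mathcal A_j\lambda\|\le|F(w_j)|+\|\nabla F(w_j)\|,\qquad |R_\lambda(w)|\le2N\epsilon^2\quad(w\in V_j).$$

*Proof.* The vector $\mathcal A_j\lambda$ is the gradient at $w_j$ of the one-homogeneous function $w\mapsto\mathbb E[\lambda|w\cdot x|]$. It therefore equals $\nabla F(w_j)+\gamma w_j$, where $\gamma=F(w_j)-w_j\cdot\nabla F(w_j)$. This gives the first bound. It also gives

$$R_\lambda(w)=F(\bar w)-F(w_j)-u\cdot\nabla F(w_j)+\gamma\epsilon^2/2,$$

and Taylor's theorem gives the second. ∎

**Lemma B.2.** There is a linear map $z\mapsto\lambda_z$ on $(\mathbb R^d)^{k+1}$ such that

$$\mathcal A\lambda_z=z,\qquad\|\lambda_z\|_2\le C|z|_2,\qquad[\lambda_z]\lesssim|z|_2,\qquad|R_{\lambda_z}(w)|\le C|z|_\infty\epsilon^2 .$$

Moreover, $-1/2\le\eta_{\lambda_{z^*}}(w)\le1-\epsilon^2/4$.

*Proof.* Choose an even $p\ge6$ such that $\xi=\kappa p^2\theta^{p-5}$ satisfies $p^2\xi\le1/100$. Let $H_p(x)$ be the Hermite tensor. The number $b_p=\mathbb E[|g|\mathrm{He}_p(g)]=\sqrt{2/\pi}\,\mathrm{He}_{p-2}(0)$ is nonzero. Define

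$$\Lambda_y(x)=y_0\cdot x+b_p^{-1}\Big\langle\sum_{l=1}^kw_l^{\otimes(p-1)}\otimes y_l,\ H_p(x)\Big\rangle .$$

The coefficient tensor has squared norm $\sum_{j,l}G_{jl}^{p-1}\,y_j\cdot y_l\le\kappa|y|_2^2$, so $\|\Lambda_y\|_2\le C|y|_2$. By parity and Hermite orthogonality, $\mathcal A_0\Lambda_y=y_0$, and for unit $w$,

$$\mathbb E[\Lambda_y|w\cdot x|]=\sum_l(w_l\cdot w)^{p-1}(y_l\cdot w).$$

The term $l=j$ contributes exactly $y_j$ to $\mathcal A_j\Lambda_y$ and has $C^2$ norm at most $p^2\|y_j\|$. For $l\ne j$, the value, gradient and Hessian at $w\in U_j$ are bounded by $p^2\theta^{p-5}(w_l\cdot w)^2\|y_l\|$. These terms together have $C^2$ norm at most $\xi|y|_\infty$.

By Lemma B.1, the map $\Gamma y=\mathcal A\Lambda_y$ is the identity plus a block matrix whose block norms have row and column sums at most $2\xi$. Hence $\Gamma^{-1}$ has norm at most $2$ for both $|\cdot|_2$ and $|\cdot|_\infty$. Set $\lambda_z=\Lambda_{\Gamma^{-1}z}$. The first four claims follow from Lemma B.1 and hypercontractivity.

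For $y=\Gamma^{-1}z^*$ we have $|y-z^*|_\infty\le4\xi$. Thus $\eta_{\lambda_{z^*}}(w)=(w_j\cdot\bar w)^p+F(\bar w)$, where $F$ has $C^2$ norm at most $4p^2\xi+2\xi\le1/8$. The first term already accounts for all of $\mathcal A_j\lambda_{z^*}$, so Lemma B.1 gives $|F(\bar w)|\le\epsilon^2/4$. Finally, $0\le(w_j\cdot\bar w)^p\le1-\epsilon^2/2$. ∎

The next family of functions detects splitting and ignores displacement. For $0<t\le1$, let

$$\chi_t(x)=\sum_js_j\big(\mathbf 1\{|w_j\cdot x|\le t\}-\mathbb P(|g|\le t)\big),\qquad \psi_t=\chi_t-\lambda_{\mathcal A\chi_t}.$$

**Lemma B.3.** We have $|\mathcal A\chi_t|_\infty\le Ct$, $\mathcal A\psi_t=0$, and

$$|R_{\psi_t}(w)-s_j\beta_t(w)|\le Ct\epsilon^2,\qquad[\psi_t]\lesssim1+\sqrt{kt},\qquad\|\psi_t\|_2^2\le Ckt(1+kt).$$

*Proof.* Let $\phi(g)=\mathbf 1\{|g|\le t\}-\mathbb P(|g|\le t)$. For independent standard normals $g,z$, define

$$\varphi(y)=\mathbb E\big[\phi(g)\,\big|yg+\sqrt{1-y^2}\,z\big|\big].$$

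This function is even and vanishes at zero. For $|y|\le\theta$, the second derivative in $y$ of $\mathbb E_z|yg+\sqrt{1-y^2}z|$ is at most $C(1+g^2)$ in absolute value. Since $\mathbb E|\phi(g)|(1+g^2)\le Ct$, we obtain

$$|\varphi''(y)|\le Ct,\qquad|\varphi'(y)|\le Ct|y|,\qquad|\varphi(y)|\le Cty^2 .$$

By Assumption 3.1, $\sum_{l\ne j}s_l\varphi(w_l\cdot w)$ has $C^2$ norm at most $Ct$ on $U_j$. Lemma B.1 therefore controls the terms $l\ne j$ of $\chi_t$.

The term $l=j$ contributes $O(t)$ to $\mathcal A_j\chi_t$ and $s_j\beta_t+O(t\epsilon^2)$ to $R_{\chi_t}$. Also, $\mathcal A_0\chi_t=0$ by parity. Lemma B.2 now gives the claims about $\mathcal A$ and $R$.

By (3), $\mathbb Ee^{s\chi_t}\le e^{\kappa s^2kt}$ for $|s|\le1/\kappa$, so $\|\chi_t\|_q\le C(\sqrt{qkt}+q)$. By (5), $\|\chi_t\|_2^2\le\mathbb EN_t^2\le Ckt(1+kt)$. Lemma B.2, with $|\mathcal A\chi_t|_2\le Ct\sqrt k$, gives the same bounds for the correction term. ∎

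## C A certificate on the training data

For a large constant $b$, put

$$t_0=\frac1{kL^b},\qquad\rho=\tau L^b,\qquad\omega(\epsilon)=\min\big(\epsilon^{3/2},\sqrt k\,\epsilon^2\big).$$

We take $K\ge2b+1$, so $\rho\le t_0/L$. Until $b$ is fixed below, the exponents hidden in $\lesssim$ do not depend on it. Note that

$$\epsilon^2\le2\omega(\epsilon),\qquad\epsilon\min(\epsilon,t_0)\le\frac{\omega(\epsilon)}{\sqrt k},\qquad\epsilon^{3/2}\le\frac{\omega(\epsilon)}{\sqrt{k\rho}}\ \text{ for }\epsilon>\rho.\tag{8}$$

Let $S_j=\{x:|w_j\cdot x|\le t_0\}$ and $S=\bigcup_jS_j$. Define

$$\|\nu\|_*=|\mathcal A\nu|_\infty+\sup_{\epsilon(w)>\rho}\frac{|R_\nu(w)|}{\omega(\epsilon)} .$$

Since $\rho\ge d^{-2}$, a change that is negligible in $\|\cdot\|_2$ is also negligible in $\|\cdot\|_*$.

Our certificate must have a prescribed sign on each slab $S_j$. We arrange this by moving mass a short distance, which preserves the cancellations in Appendix B.

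**Lemma C.1.** Let $|\lambda|\le M$. Suppose a set $\Omega$ satisfies $\mathbb P(x\in\Omega\mid w_j\cdot x)\le\pi_0$ for every $j$, where $\pi_0\ge1/d$. There is a function $\lambda'$ that vanishes on $S$ and satisfies

$$|\lambda'|\le2M,\qquad|\mathcal A(\lambda'-\lambda\mathbf 1_\Omega)|_\infty\lesssim M\pi_0t_0,\qquad\|\lambda'-\lambda\mathbf 1_\Omega\|_*\lesssim\frac{M\pi_0}{\sqrt k}.$$

*Proof.* Set $\delta=t_0L^3$ and $x'=\sqrt{1-\delta^2}\,x+\delta z$, with $z$ an independent standard Gaussian vector. Let $\Omega'=\Omega\cap\{N_{\delta L}\le L^2\}$. By (4), $\Omega\setminus\Omega'$ has negligible probability.

Given $x$, the probability that $x'\in S_l$ is at most $L^{-3}$. It is negligible if $|w_l\cdot x|>\delta L$. Hence $p(x)=\mathbb P(x'\notin S\mid x)\ge1/2$ on $\Omega'$. Define

$$\lambda'(x')=\mathbf 1\{x'\notin S\}\ \mathbb E\big[\lambda(x)\mathbf 1_{\Omega'}(x)/p(x)\ \big|\ x'\big].$$

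Then $|\lambda'|\le2M$. Since $x'$ is standard Gaussian, every test function $f$ satisfies

$$\big|\mathbb E[(\lambda'-\lambda\mathbf 1_{\Omega'})f]\big|\le2M\,\mathbb E\big[\mathbf 1\{x\in\Omega,\,x'\notin S\}\,|f(x')-f(x)|\big].\tag{9}$$

Fix $j$ and a unit vector $e$, and write $g=w_j\cdot x$. At negligible cost, assume that the projections of $x$ and $z$ on $e$ and $w_j$ are at most $L$ in absolute value. The corresponding projections of $x'-x$ are then at most $2\delta L$.

For $f=e\cdot\Phi_j$, the difference in (9) is at most $2\delta L+2L\mathbf 1\{|g|\le2\delta L\}$. The second term is absent when $j=0$. Conditioning on $g$ shows that (9) is $\lesssim M\pi_0t_0$.

For $f=r_w$ with $\epsilon>\rho$, take $e=u/\epsilon$. There are two cases.

- If $2\epsilon L<t_0$, then (6) gives $r_w(x')=0$ for $x'\notin S$. It also gives $r_w(x)\le2\epsilon L\mathbf 1\{|g|\le\epsilon L\}$.
- If $2\epsilon L\ge t_0$, separate the outcomes according to whether $w_j\cdot x'$ has the sign of $g$. The formula for $r_w$ gives
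$$|r_w(x')-r_w(x)|\le10\delta L\,\mathbf 1\{|g|\le2(\epsilon+\delta)L\}+4\epsilon L\,\mathbf 1\{|g|\le2\delta L\}.$$

In both cases, conditioning on $g$ shows that (9) is $\lesssim M\pi_0\,\epsilon\min(\epsilon,t_0)$. Now apply (8). ∎

**Proposition C.2.** For a suitable $b=b(\kappa)$, with high probability there is a signed measure $\nu$ supported on the training inputs such that:

1. $|\mathcal A\nu-z^*|_\infty\le d^{-50}$.
2. $\eta_\nu\ge-3/4$ everywhere.
3. $\eta_\nu\le1-c\,\omega(\epsilon)$ for $\epsilon>\rho$.
4. $\eta_\nu\le1-\epsilon^2/2+L^Ck^{3/2}\tau\epsilon^2$ for $\epsilon\le\rho$.

*Proof.* **Part 1: a population certificate.** Let $t$ range over the powers of two in $[1/k,1]$. For a small constant $c_0$, set

$$\lambda^{(1)}=\lambda_{z^*}-c_0\sum_tt^{-1/2}\psi_t,\qquad H=2[\lambda^{(1)}],\qquad\lambda^{(2)}=\lambda^{(1)}-H\psi_{t_0}.$$

Lemmas B.2 and B.3 give $H\lesssim\sqrt k$, $\mathcal A\lambda^{(2)}=z^*$, and

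$$\eta_{\lambda^{(2)}}=\eta_{\lambda_{z^*}}-c_0\sum_tt^{-1/2}\beta_t-H\beta_{t_0}+O\big((c_0+Ht_0)\epsilon^2\big).$$

By Lemma A.1, $c\,\omega(\epsilon)\le\sum_tt^{-1/2}\beta_t\le C$. For the lower bound, keep one term with $t$ comparable to $\max(\epsilon,1/k)$. Also, $0\le H\beta_{t_0}\le CHt_0\lesssim L^{-b}$. For small $c_0$ and large $b$, it follows that

$$-2/3\le\eta_{\lambda^{(2)}}\le1-c\,\omega(\epsilon).\tag{10}$$

**Part 2: signs near the kinks.** Write $\lambda^{(2)}=\lambda^{(3)}-H\sum_js_j\mathbf 1_{S_j}$. For large $b$,

$$[\lambda^{(3)}]\le[\lambda^{(1)}]+eHkt_0+H[\lambda_{\mathcal A\chi_{t_0}}]\le H .$$

Replace $\lambda^{(2)}$ by zero wherever $|\lambda^{(3)}|>H$ or $N_{t_0}>L^2$. By (2) and (4), this change is negligible. The resulting function is $\lesssim\sqrt k$ in absolute value. At a point lying in $S_j$ and no other slab, its product with $s_j$ is nonpositive.

Apply Lemma C.1 to replace its restriction to $\Omega=\{N_{t_0}\ge2\}$. By (5), we may take $\pi_0=Ckt_0=CL^{-b}$. We obtain $\lambda^{(4)}$ with

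$$|\lambda^{(4)}|\lesssim\sqrt k,\qquad s_j\lambda^{(4)}\le0\text{ on }S_j,\qquad\|\lambda^{(4)}-\lambda^{(2)}\|_*\lesssim L^{-b}.$$

**Part 3: sampling and correction.** Split the data into $\lceil L\rceil+1$ batches, each of size at least $n/(2L)$. For a function with $|\lambda|\le M$ and an independent batch of size $m$, let $\hat\lambda=m^{-1}\sum_i\lambda(x_i)\delta_{x_i}$. Lemma A.2 with $\zeta\le2\tau L^2$, together with (8), gives

$$\|\hat\lambda-\lambda\|_*\le CM\sqrt{\zeta/(k\rho)}\lesssim L^{-b/2}M/\sqrt k.\tag{11}$$

Let $\nu_0$ be the sampled version of $\lambda^{(4)}$ on the first batch. Then $\|\nu_0-\lambda^{(2)}\|_*\lesssim L^{-b/2}$.

For $i\ge1$, let $z_i=z^*-\mathcal A(\nu_0+\dots+\nu_{i-1})$. Truncate $\lambda_{z_i}$ as in (2), at height $[\lambda_{z_i}]\lesssim\sqrt k\,|z_i|_\infty$. Apply Lemma C.1 with $\Omega=\mathbb R^d$, and sample the result on the next batch to obtain $\nu_i$. This measure vanishes on $S$. By Lemmas B.2 and C.1 and by (11),

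$$|z_{i+1}|_\infty\lesssim\big(L^{-b/2}+\sqrt k\,t_0\big)|z_i|_\infty,\qquad\|\nu_i\|_*\lesssim|z_i|_\infty .$$

Fix $b$ so large that each step contracts by a factor $1/L$ and that $\nu=\sum_i\nu_i$ satisfies $\|\nu-\lambda^{(2)}\|_*\le1/L$. The final residual is at most $L^{-L}$, which proves claim 1. By (10), claims 2 and 3 hold for $\epsilon>\rho$. Every atom of $\nu$ has absolute weight $\lesssim\sqrt k/n$, and $s_j\nu\le0$ on $S_j$.

**Part 4: small scales.** The Gaussian matrix bound and a union bound show that, with high probability,

$$\sum_{i\in I}(u\cdot x_i)^2\le C\|u\|^2(d+|I|L)\quad\text{for all }u\text{ and all }I\subseteq\{1,\dots,n\}.\tag{12}$$

Let $\epsilon\le\rho$, $I=\{i:|u\cdot x_i|>t_0\}$, and $\Sigma=\sum_{i\in I}(u\cdot x_i)^2$. Since $|I|\le\Sigma/t_0^2$ and $\epsilon\le t_0/L$, (12) implies $\Sigma\le C\epsilon^2d$.

Samples in $S_j$ contribute nonpositively to $s_jR_\nu(w)$. By (6), any other contributing sample belongs to $I$. Therefore

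$$s_jR_\nu(w)\lesssim\frac{\sqrt k}{n}\cdot\frac{\Sigma}{t_0}\lesssim k^{3/2}\tau\epsilon^2,$$

which proves claim 4. Finally, (6) and (12) applied to the full sample give $|R_\nu(w)|\lesssim\sqrt k\rho$. For large $K$ this proves claim 2 when $\epsilon\le\rho$. ∎

## D Proofs

### D.1 The basic inequality

Let $\mu$ be any interpolant with $\mathcal D=\|\mu^*\|-\|\mu\|\ge0$, and define $h$ and $v$ by (7). Then $|v|_1\le Ck$ and $\|h\|_2\le Ck$. Let $W$ be the negative set in a Hahn decomposition of the measure $s_{j(w)}\,d\mu(w)$. Put

$$Q=\int_{\epsilon\le\rho}\epsilon^2\,d|\mu| .$$

Since $h$ vanishes on the data, $v\cdot\mathcal A\nu+\int R_\nu\,d\mu=0$. Claim 1 of Proposition C.2 and the identity $\bar w\cdot w_j=1-\epsilon^2/2$ turn this into

$$\int s_j\eta_\nu\,d\mu=\|\mu^*\|+O(d^{-50}|v|_1).$$

Subtracting from $\|\mu\|$ gives

$$\mathcal D+\int_{W^c}(1-\eta_\nu)\,d|\mu|+\int_W(1+\eta_\nu)\,d|\mu|\le d^{-50}|v|_1 .$$

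Apply claims 2–4, noting that $\omega(\epsilon)$ and $\epsilon^2$ are at most $2$. We obtain

$$\mathcal D+|\mu|(W)+\int_{\epsilon>\rho}\omega(\epsilon)\,d|\mu|+Q\ \lesssim\ k^{3/2}\tau\,Q+d^{-50}|v|_1.\tag{13}$$

Write $D_0=k^{5/2}\tau^3$. Since $Q\le\kappa k\rho^2\lesssim k\tau^2$, (13) and (8) yield

$$\mathcal D+|\mu|(W)+\int_{\epsilon>\rho}\omega(\epsilon)\,d|\mu|+\int\epsilon^2\,d|\mu|\ \lesssim\ D_0.\tag{14}$$

In Appendices D.2–D.4, Assumption 3.2 holds. It gives $L^Kk\tau^2\le D_0\le L^{-3K}$ and $k\ge L^{4K}$.

### D.2 Proof of Theorem 3.3

The upper bound is contained in (14). For the lower bound we use duality.

The optimal value of (1) is a norm on the space of attainable label vectors. By Hahn–Banach, there is $\lambda\in\mathbb R^n$ such that $q(w)=\sum_i\lambda_i\sigma(w\cdot x_i)$ satisfies

$$|q(w)|\le\|w\|\text{ for all }w,\qquad\sum_ja_jq(w_j)=\|\hat\mu\| .$$

Put $\delta_j=1-s_jq(w_j)\ge0$. Then $\sum_j\delta_j\le\kappa\mathcal D$. We bound $\|\lambda\|_1$ from both sides.

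**Part 1: the dual vector is large.** Choose a set $J$ with $\lceil k/\kappa\rceil$ neurons of each sign. The function $F(x)=\sum_{j\in J}s_j\sigma(w_j\cdot x)$ is centered and $\sqrt{\kappa k}$-Lipschitz. With high probability, $\max_i|F(x_i)|\le L\sqrt k$. On the other hand, (14) gives

$$\sum_i\lambda_iF(x_i)=\sum_{j\in J}(1-\delta_j)\ge k/\kappa .$$

Hence $\|\lambda\|_1\gtrsim\sqrt k$.

**Part 2: splitting limits the dual vector.** Set

$$t=L^2/k,\qquad m=\big\lfloor d\tau^2/(t^2L^5)\big\rfloor .$$

Assumption 3.2 and $k\le\kappa d$ give $1\le m\le d/4$ and $m/n\gtrsim k^2\tau^3$.

By (3), a sample has $|w_j\cdot x_i|>t$ for all neurons of a given sign with probability at most $(1-t/3)^{k/\kappa^2}$, which is negligible. So every sample lies within $t$ of a kink of each sign.

Fix $j$ and condition on the numbers $g_i=w_j\cdot x_i$. Except with negligible probability, at most $2nt$ indices have $|g_i|\le t$, and $N=\{i:|g_i|\le\tau/8\}$ has at most $d/4$ elements. Partition the indices with $|g_i|\le t$, in increasing order, into at most $3nt/m$ blocks of size at most $m$.

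For a block $B$, let $Z$ be the matrix whose rows are the projections of $x_i$, $i\in B\cup N$, onto $w_j^\perp$. This is a Gaussian matrix with at most $d/2$ rows in dimension $d-1$. Except with negligible probability, its smallest singular value is at least $\sqrt d/4$.

Let $e_i\in w_j^\perp$ be the columns of the pseudoinverse of $Z$. They satisfy $e_i\cdot x_l=\mathbf 1\{i=l\}$ for $l\in B\cup N$. For $l\notin B\cup N$, independence gives $|e_i\cdot x_l|\le L/\sqrt d$, except with negligible probability. None of these events involves $\lambda$, and they hold simultaneously for all $j$ and $B$.

Now let $I=\{i\in B:s_j\lambda_i>0\}$ and $u=2t\sum_{i\in I}\pm e_i$. For any choice of signs, $\|u\|\le8t\sqrt{m/d}\le\tau$. By Hoeffding's inequality and a union bound, some choice satisfies

$$|u\cdot x_l|\le2tL^2\sqrt{m/d}\le\tau/8<|g_l|\qquad\text{for all }l\notin B\cup N .$$

We use the identity $\sigma(g+y)+\sigma(g-y)-2\sigma(g)=(|y|-|g|)_+$. With $g=g_i$ and $y=u\cdot x_i$, its value is at least $t$ for $i\in I$ and is zero at every other sample. Consequently,

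$$t\sum_{i\in B}(s_j\lambda_i)_+\le s_j\big[q(w_j+u)+q(w_j-u)-2q(w_j)\big]\le2\sqrt{1+\|u\|^2}-2+2\delta_j\le\tau^2+2\delta_j .$$

Sum over blocks and neurons. Every sample occurs with each sign, so

$$\|\lambda\|_1\le\frac{3n}{m}\big(k\tau^2+2\kappa\mathcal D\big).$$

Together with Part 1, this gives $k\tau^2+\mathcal D\gtrsim D_0$. Since $k\tau^2\le L^{-K}D_0$, we conclude that $\mathcal D\gtrsim D_0$. ∎

### D.3 Proof of Theorems 3.4 and 3.5

**Part 1: the radius of the clouds.** Take $\mu=\hat\mu$. Theorem 3.3 and (13) give $Q\gtrsim k\tau^2$, and hence $Q\approx k\tau^2$. By (14),

$$|\mu|\{\epsilon>\rho\}\lesssim D_0/\omega(\rho)\le k^2\tau .$$

These are the first two claims of Theorem 3.4.

**Part 2: the lower bound on the error.** We test $h$ against $\psi_\rho$. Since $\mathcal A\psi_\rho=0$, Lemmas A.1 and B.3 give

$$\mathbb E[\psi_\rho h]=\int R_{\psi_\rho}\,d\mu\ge cQ-C\rho\Big(|\mu|(W)+\int\epsilon^2\,d|\mu|\Big).$$

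By (14), the subtracted term is $\lesssim\tau D_0\le L^{-2K}k\tau^2$. Thus

$$\mathbb E[\psi_\rho h]\gtrsim k\tau^2.\tag{15}$$

Because $[\psi_\rho]\lesssim1$, (2) now implies $\|h\|_1\gtrsim k\tau^2$.

**Part 3: the upper bound on the error.** With high probability, every function $f=T_y+\int r_w\,d\mu'$ satisfies

$$\big|\hat{\mathbb E}|f|-\mathbb E|f|\big|\lesssim\sqrt\tau\Big(|y|_1+\int\max(\epsilon,\rho)^{3/2}\,d|\mu'|\Big).\tag{16}$$

To prove this, restrict by homogeneity to the class in which the bracket is at most one. The supremum of $|\hat{\mathbb E}\,\xi f|$ over this class is bounded by its supremum over the functions $e\cdot\Phi_j$, with $\|e\|=1$, and $r_w/\max(\epsilon,\rho)^{3/2}$. By Lemma A.2, it is at most $C\sqrt{\tau L}$ except with negligible probability. It is always at most $d^C\max_i\|x_i\|$, so its expectation is at most $C\sqrt{\tau L}$. Symmetrization, contraction and Markov's inequality give (16) with probability at least $1-1/L$.

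Let $\Delta=\int\max(\epsilon,\rho)^{3/2}\,d|\mu|$. By (8) and (14),

$$\Delta\lesssim k\rho^{3/2}+D_0/\sqrt{k\rho}\lesssim k\tau^{3/2}.$$

To control $v$, define $v'$ by $v'\cdot z=\mathbb E[\lambda_zh]$ for all $z$. By (7), $(v'-v)\cdot z=\int R_{\lambda_z}\,d\mu$. Lemma B.2 and (2) therefore give

$$|v'|_2\lesssim\|h\|_1+d^{-50},\qquad|v-v'|_1\le C\int\epsilon^2\,d|\mu|\le C\Delta.\tag{17}$$

In particular, $|v|_1\lesssim\sqrt k\,\|h\|_1+k\tau^{3/2}$. Apply (16) to $h$, which vanishes on the data:

$$\|h\|_1\lesssim\sqrt{k\tau}\,\|h\|_1+k\tau^2 .$$

Since $k\tau\le L^{-K}$, the first term on the right can be absorbed. Hence $\|h\|_1\lesssim k\tau^2$, which completes the proof of Theorem 3.5.

Finally, (14) and (17) give

$$|v|_1\lesssim k^{3/2}\tau^2+D_0\lesssim k^{3/2}\tau^2,\qquad|v|_2\lesssim k\tau^2+D_0\lesssim D_0.\tag{18}$$

The first of these bounds is the last claim of Theorem 3.4. ∎

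### D.4 Proof of Theorem 3.6

The lower bound follows from (15), Cauchy–Schwarz and $\|\psi_\rho\|_2^2\le Ck\rho$. For the upper bound, start from

$$\|h\|_2\le\|h\|_1+\sqrt{\operatorname{Var}T_v}+\Big\|\int r_w\,d\mu\Big\|_2 .\tag{19}$$

The first term is $\lesssim k\tau^2\le D_0$.

**Part 1: the tangent term.** We claim that $\operatorname{Var}T_v\le C|v|_2^2$. Write $v_j=\alpha_jw_j+v_j^\perp$ with $v_j^\perp\perp w_j$. The function $v_0\cdot x+\sum_j\alpha_j|w_j\cdot x|$ is $C|v|_2$-Lipschitz, so the Poincaré inequality bounds its variance. Gaussian integration by parts shows that the remaining part of $T_v$ has second moment

$$\frac2\pi\sum_{j,l}\arcsin(G_{jl})\,v_j^\perp\cdot v_l^\perp+\frac2\pi\sum_{j\ne l}\frac{(v_j^\perp\cdot w_l)(v_l^\perp\cdot w_j)}{\sqrt{1-G_{jl}^2}} .$$

By the Schur product theorem, every positive entrywise power of $G$ has norm at most $\kappa$. The power series of $\arcsin$ then bounds the first term by $\kappa|v|_2^2$. The second term is at most $C\sum_{j,l}(v_j^\perp\cdot w_l)^2\le C|v|_2^2$. This proves the claim, and (18) gives $\operatorname{Var}T_v\lesssim D_0^2$.

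**Part 2: distant neurons.** For $\epsilon>1/k$ we have $\omega(\epsilon)=\epsilon^{3/2}$. Lemma A.1 and (14) give

$$\Big\|\int_{\epsilon>1/k}r_w\,d\mu\Big\|_2\le C\int_{\epsilon>1/k}\omega(\epsilon)\,d|\mu|\lesssim D_0 .$$

**Part 3: nearby neurons.** The identity $v_j\cdot w_j=\int_{V_j}(1-\epsilon^2/2)\,d\mu-a_j$, together with (14) and (18), gives

$$|\mu|(V_j)\le|a_j|+\|v_j\|+\tfrac12\int\epsilon^2\,d|\mu|+2|\mu|(W)\le C .$$

Define

$$F_j(x)=\mathbf 1\{|w_j\cdot x|\le L/k\}\int_{V_j\cap\{\epsilon\le1/k\}}r_w(x)\,d\mu .$$

By (6), the indicator changes $r_w$ only where $|u\cdot x|>\epsilon L$. So $\sum_jF_j$ differs negligibly from $\int_{\epsilon\le1/k}r_w\,d\mu$.

Pointwise, $(\sum_jF_j)^2\le N_{L/k}\sum_jF_j^2$. By (4), Cauchy–Schwarz and Lemma A.1, up to a negligible term,

$$\Big\|\sum_jF_j\Big\|_2^2\lesssim\sum_j|\mu|(V_j)\int_{V_j\cap\{\epsilon\le1/k\}}\epsilon^3\,d|\mu|\lesssim k\rho^3+k^{-3/2}\int_{\epsilon>\rho}\omega(\epsilon)\,d|\mu|\lesssim k\tau^3 .$$

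Substituting the three parts into (19) gives $\|h\|_2^2\lesssim k\tau^3+D_0^2=k\tau^3+k^5\tau^6$. ∎

### D.5 Proof of Proposition 3.7

We use only interpolation and $\|\mu\|\le\|\mu^*\|$, so we may discard samples until $n\le d^3$. Since $k^{3/2}\tau\le L^{-K}$, the term in $Q$ on the right of (13) can be absorbed. This gives

$$\int\epsilon^2\,d|\mu|\lesssim d^{-50}|v|_1 .$$

The identity $|v|_2^2=\mathbb E[\lambda_vT_v]$ and (2) imply $|v|_2\lesssim\|T_v\|_1$. Applying (16) to $T_v$ and absorbing as before gives $|v|_1\lesssim\sqrt k\,\hat{\mathbb E}|T_v|$.

With high probability, $|w_j\cdot x_i|\ge d^{-5}$ and $\|x_i\|\le2\sqrt d$ for all $i$ and $j$. Then (6) gives

$$r_w(x_i)\le\frac{2(u\cdot x_i)^2}{|w_j\cdot x_i|}\le8d^6\epsilon^2 .$$

Since $T_v=-\int r_w\,d\mu$ on the data, it follows that $|v|_1\lesssim d^7\int\epsilon^2\,d|\mu|$. The two inequalities force $v=0$ and $\int\epsilon^2\,d|\mu|=0$. Hence $h=0$ by (7). ∎
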